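# The Best Rate of Convergence for Interaction Balance Coordination Based on an Approximate Affine Model

Claude

*Autonomous unpublished manuscript*

The paper determines how fast prices can coordinate a real process whose model is affine and inexact. The dual function of the model is assumed μ-strongly convex with an L-Lipschitz gradient, and the model error ℓ-Lipschitz in the prices, with 0 < ℓ < μ < L. The coordinator is deterministic, it learns the local problems only through their solutions, and the dimension is unrestricted. The best worst-case ratio of linear convergence is then exactly 1 − t, where t is the positive root of Lt² + ℓt = μ − ℓ. The exact ratio is also found for every delay of the measurements. A coordinator which observes only the planned and the real interactions can be slower by an unbounded factor.

## 1. Introduction

In the Interaction Balance Method with Feedback [6] a coordinator adjusts prices until the interactions planned by the local units agree with those measured in the real system. Ruszczyński [11] proved that an iteration with a constant gain converges linearly if the model is accurate enough. Every step is an experiment on the process, so it matters how far this rate can be improved.

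For an affine model the coordination condition takes the form $g(p)+e(p)=0$ (secs. 2 and 3). Here $g$ is the $L$-Lipschitz gradient of a $\mu$-strongly convex function. The model error $e$ is an arbitrary mapping with Lipschitz constant $\ell<\mu$. The estimate of [11] requires of the order of $L^2/(\mu-\ell)^2$ rounds per digit of accuracy.

More is known today. For $e=0$ the best ratio is $1-\sqrt{\mu/L}$. It is attained in [14], [12], and the lower bound is due to Drori and Taylor [3]. The same ratio holds with an additional convex term whose proximal mapping is available [13]. Sums of a gradient and a monotone operator are treated in [2], [7]. Applied to $(g-\ell I)+(e+\ell I)$, the method of [7] needs $O\big(\sqrt{L/(\mu-\ell)}+\ell/(\mu-\ell)\big)$ rounds per digit. To our knowledge the best ratio has not been determined for $0<\ell<\mu<L$.

We find this ratio for deterministic coordinators which do not know the local problems, with no restriction on the dimension. Suppose that the measurement from round $k$ can first be used in round $k+d$, so that $d=1$ in [11]. The best ratio is $\rho=1-t$, where $t\in(0,1)$ is the unique root of

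$$\frac{\ell}{(1-t)^d}+\frac{(L-\mu)t^2}{1-t^2}=\mu. \tag{1}$$

For $d=1$ this reads $Lt^2+\ell t=\mu-\ell$. An algorithm with ratio $\rho$ is defined in sec. 4 and analysed in sec. 5. In sec. 6 we construct systems which satisfy the assumptions of [11] and leave a relative error of at least $\rho^N$ after $N$ rounds.

Our algorithm uses the imbalance of the model as well as that of the real system. In sec. 7 we show that such extra information is necessary. If only the interactions are observed, $d=1$ and $L\ge2\mu$, the best number of rounds per digit is of the order of $\sqrt{\mu L}/(\mu-\ell)$. The rates are compared in sec. 8.

## 2. Formal description of the problem

Let $c\in C$ be the controls, $u\in U$ the interactions, and $x=(c,u)$. Both spaces are real Hilbert spaces, with scalar product $(\cdot,\cdot)$ and norm $|\cdot|$. The model is the equation $G(x)=0$, where $G\colon C\times U\to U$ is continuous and affine with derivative $G_0$. We assume that the partial derivative $G_u$ has a bounded inverse. The model then determines interactions $u_m(c)$, while the real system produces $u_*(c)$.

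For prices $p\in U$ the lower level finds the solution $\bar x(p)=(\bar c(p),\bar u(p))$ of

$$-\varphi(p)=\min_{x\in CU}\,[Q(x)+(p,G(x))],$$

where $Q$ is the cost and $CU$ the feasible set. We seek $\tilde p$ with $\bar u(\tilde p)=u_*(\bar c(\tilde p))$. The initial prices $p^o$ balance the model, that is $G(\bar x(p^o))=0$.

As in [11], take a bounded self-adjoint operator $A$, strongly positive on the range of $G_0^*$, and put

$$\langle p,p'\rangle=(G_0^*p,AG_0^*p'),\qquad E_0=(G_0AG_0^*)^{-1}G_u .$$

The norm $\|\cdot\|$ and the gradients of functions of $p$ refer to $\langle\cdot,\cdot\rangle$. We define

$$g(p)=E_0[u_m(\bar c(p))-\bar u(p)],\qquad e(p)=E_0[u_*(\bar c(p))-u_m(\bar c(p))].$$

The coordination condition is $g(\tilde p)+e(\tilde p)=0$, and the algorithm of [11] is

$$p_{k+1}=p_k-\varepsilon\,(g(p_k)+e(p_k)). \tag{2}$$

A *coordinator* is any deterministic rule which announces one price vector in each of the rounds $0,1,\dots$, starting with $p^o$. It knows $G$, $A$ and the constants of sec. 3, but it does not know $Q$, $CU$ or $u_*$. Having announced $p$ in round $k$, it receives $\bar x(p)$ at once and $u_*(\bar c(p))$ just before round $k+d$. Its memory and computations are unrestricted.

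## 3. Relevant assumptions

We fix $0<\ell<\mu<L$ and an integer $d\ge1$, and write $\Lambda=L-\mu$. The upper bounds need only two assumptions, made on the whole of $U$.

B1) The solutions $\bar x(p)$ exist and are unique, $\varphi$ is $\mu$-strongly convex, $\nabla\varphi=g$, and $g$ has Lipschitz constant $L$.

B2) The mapping $e$ has Lipschitz constant $\ell$.

Then $g+e$ is Lipschitz and strongly monotone, so $\tilde p$ exists and is unique.

The lower bounds will be proved in a smaller class. We call a system *regular* if the following conditions of [11] hold for all prices.

R1) The cost is of class $C^2$, and $CU$ is given by finitely many convex $C^2$ inequalities whose active gradients are linearly independent. Every price segment splits into countably many intervals with a constant active set.

R2) $Q_{xx}\ge\vartheta I$, the Hessian $W$ of the lower level Lagrangian satisfies $W\le M_wI$, and $m_A|v|^2\le(v,Av)\le M_A|v|^2$ on the range of $G_0^*$.

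R3) Every $v$ in that range lies at a distance of at least $\delta|v|$ from the span of the active gradients.

R4) The mapping $(u_*-u_m)\circ\bar c$ has Lipschitz constant $\tilde L$, and

$$\mu=\frac{\delta^2}{M_AM_w},\qquad L=\frac1{m_A\vartheta},\qquad \ell=\|E_0\|\tilde L .$$

A regular system satisfies B1 and B2. Indeed, strong convexity of $Q$ makes $\bar x$ Lipschitz and gives $\nabla\varphi=-(G_0AG_0^*)^{-1}G(\bar x)=g$. By formula (12) of [11], $d\bar x=-BG_0^*\,dp$ almost everywhere on a segment. Here $(v,Bv)$ is the maximum of $2(v,y)-(y,Wy)$ over $y$ orthogonal to the active gradients. On the range of $G_0^*$ it lies between $\delta^2|v|^2/M_w$ and $|v|^2/\vartheta$. Integration gives B1, and B2 is immediate.

A regular system also satisfies the remaining hypotheses of theorem 2 of [11] on a large ball about $p^o$. The constant in condition (iii) of theorem 1 there may be taken arbitrarily small, because $G$ is affine. The number $\xi$ of theorem 2 exceeds $\ell$ for small $\varepsilon$. On a ball of large radius $r$ we then have $\|e\|\le\|e(p^o)\|+\ell r<\xi r$, which gives the required inclusion of balls.

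## 4. An algorithm of coordination

Let $t$ solve (1). We set

$$\rho=1-t,\quad \gamma=\frac{\ell}{\rho^{d}},\quad \sigma=\frac t{1-t^2},\quad \kappa=\frac{\rho^2}{2+\rho},\quad \tau=\frac{1-\rho^2}{1-\kappa}.$$

Substitution shows that

$$\mu=\gamma+\Lambda\sigma t,\qquad \tau=\sigma\rho(2+\rho)=1-\frac{\rho^2}{1+t}. \tag{3}$$

Write $g_k=g(p_k)$ and $e_k=e(p_k)$. The procedure is as follows.

1) Announce $p_0=p^o$ and keep it until its measurement arrives. Put $p_j=z_j=p_0$ and $\hat e_j=e_0$ for $j\le0$, and $\Lambda w_{-1}=g_0-\gamma p_0$.

2) Pass the measurements $e_j$, $j\ge1$, through the filter

$$\tau(\hat e_j-\kappa\hat e_{j-1})=e_j-\rho^2e_{j-1}. \tag{4}$$

3) For $k=0,1,\dots$ find $w_k$ and $z_{k+1}$ from

$$\Lambda w_k=g_k-\mu p_k+\Lambda\sigma(z_{k+1}-\rho z_k), \tag{5}$$

$$\Lambda(w_k-\kappa w_{k-1})=-(1-\kappa)(\hat e_{k+1-d}+\gamma z_{k+1}), \tag{6}$$

and announce

$$p_{k+1}=\rho^2p_k+\tau(z_{k+1}-\kappa z_k). \tag{7}$$

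Eliminating $w_k$ leaves the positive scalar $\Lambda\sigma+(1-\kappa)\gamma$ as the coefficient of $z_{k+1}$, so the step is explicit. For $k\ge1$ the prices $p_k$ are announced in round $k+d-1$. The scheme extends the triple momentum method [14].

## 5. Convergence analysis

The analysis calls for the model error at the points $z_k$, but the process is measured only at $p_k$. If $e$ were affine, (4) and (7) would give $\hat e_k=e(z_k)$. The next lemma shows that for nonlinear $e$ the filter still preserves the Lipschitz bound in a weighted mean, with no loss in the constant. It is a quadratic constraint of the kind used in [8].

LEMMA 1. Let B2 hold and $e(0)=0$. There are numbers $S_k\ge0$, with $S_k\le\ell^2\|p_0\|^2$ for $k\le0$, such that for all integers $k$

$$S_k-\rho^2S_{k-1}\le(1-\rho^2)(\ell^2\|z_k\|^2-\|\hat e_k\|^2).$$

Proof. On $U\times U$ consider the quadratic form $[(p,e)]=\ell^2\|p\|^2-\|e\|^2$. Put $\pi_k=(p_k,e_k)$ and $\hat\pi_k=(z_k,\hat e_k)$. By B2, $[\pi_i]\ge0$ and $[\pi_i-\pi_j]\ge0$. With the weights $\lambda_j=(1-\kappa)\kappa^j$, $j\ge0$, define

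$$m_k=\sum_j\lambda_j\pi_{k-j},\qquad r_k=\sum_j\lambda_j[\pi_{k-j}]-[m_k]=\tfrac12\sum_{i,j}\lambda_i\lambda_j[\pi_{k-i}-\pi_{k-j}].$$

Thus $r_k\ge0$ and $[m_k]+r_k\ge0$. The sequence $(m_k-\rho^2m_{k-1})/(1-\rho^2)$ satisfies the same recursion (4), (7) as $\hat\pi_k$, with the same initial values. Hence

$$m_k=\kappa m_{k-1}+(1-\kappa)\pi_k=\rho^2m_{k-1}+(1-\rho^2)\hat\pi_k. \tag{8}$$

Every quadratic form satisfies $[\lambda a+(1-\lambda)b]=\lambda[a]+(1-\lambda)[b]-\lambda(1-\lambda)[a-b]$. Applying this to both parts of (8) we get

$$r_k-\kappa r_{k-1}=\frac\kappa{1-\kappa}[m_k-m_{k-1}],$$

$$(1-\rho^2)[\hat\pi_k]=[m_k]-\rho^2[m_{k-1}]+\frac{\rho^2}{1-\rho^2}[m_k-m_{k-1}].$$

The last term equals $\chi(r_k-\kappa r_{k-1})$, where $\chi=\rho^2(1-\kappa)/(\kappa(1-\rho^2))$. Since $\kappa<\rho^2$, we have $\chi>1$, and this term is at least $\chi(r_k-\rho^2r_{k-1})$. The numbers $S_k=[m_k]+\chi r_k$ therefore have the required properties. ∎

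THEOREM 1. Let B1 and B2 hold. Then the algorithm of sec. 4 satisfies

$$\|p_k-\tilde p\|\le\frac5t\,\rho^k\,\|p^o-\tilde p\|,\qquad k\ge0 .$$

Proof. By (3), the constant sequences $p=z=\tilde p$, $g=-e=-\hat e=g(\tilde p)$, $\Lambda w=g(\tilde p)-\gamma\tilde p$ satisfy the linear relations of steps 1)–3). Subtracting them, we may assume $\tilde p=0$, $g(0)=e(0)=0$ and $\varphi(0)=0$.

The function $\psi(p)=(\varphi(p)-\frac\mu2\|p\|^2)/\Lambda$ is convex with a 1-Lipschitz gradient. Therefore ([10], theorem 2.1.5)

$$\psi(p')\ge\psi(p)+\langle\nabla\psi(p),p'-p\rangle+\tfrac12\|\nabla\psi(p')-\nabla\psi(p)\|^2 .$$

We use this inequality as in [12], [13]. Put $b_k=\nabla\psi(p_k)$, $a_k=p_k-b_k$ and $h_k=\psi(p_k)-\frac12\|b_k\|^2$. The pairs $(p,p')=(0,p_k)$, $(p_k,0)$, $(p_k,p_{k-1})$ give

$$h_k\ge0,\qquad h_k\le\langle b_k,a_k\rangle,\qquad h_k-h_{k-1}\le\langle b_k,a_k-a_{k-1}\rangle .$$

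Consequently

$$h_k-\rho^2h_{k-1}\le\langle b_k,a_k-\rho^2a_{k-1}\rangle. \tag{9}$$

By (5) and the choice of $w_{-1}$, we have $b_k=w_k-\sigma(z_{k+1}-\rho z_k)$ for $k\ge-1$. By (3) and (7), $p_k-\rho^2p_{k-1}=\sigma\rho(2+\rho)z_k-\sigma\rho^3z_{k-1}$. Hence for $k\ge0$

$$a_k-\rho^2a_{k-1}=\sigma(z_{k+1}+\rho z_k)-w_k+\rho^2w_{k-1}.$$

The right side of (9) thus equals

$$\sigma^2(\rho^2\|z_k\|^2-\|z_{k+1}\|^2)+\sigma\langle z_{k+1},2w_k-\rho^2w_{k-1}\rangle+\sigma\rho^3\langle z_k,w_{k-1}\rangle-\|w_k\|^2+\rho^2\langle w_k,w_{k-1}\rangle .$$

The last two terms together do not exceed $\frac12(\rho^2\|w_{k-1}\|^2-\|w_k\|^2)$. Define

$$V_k=h_k+\sigma^2\|z_{k+1}\|^2+\sigma\rho\langle z_{k+1},w_k\rangle+\tfrac12\|w_k\|^2\ \ge\ \tfrac12\sigma^2\|z_{k+1}\|^2 .$$

From (9), and then from (6) and (3), we obtain

$$\begin{aligned}V_k-\rho^2V_{k-1}&\le\sigma(2+\rho)\langle z_{k+1},w_k-\kappa w_{k-1}\rangle\\&=-\frac{1-\rho^2}{\rho\Lambda}\langle z_{k+1},\hat e_{k+1-d}+\gamma z_{k+1}\rangle\\&\le\frac{1-\rho^2}{2\rho\gamma\Lambda}\big(\|\hat e_{k+1-d}\|^2-\gamma^2\|z_{k+1}\|^2\big).\end{aligned} \tag{10}$$

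Now let

$$Z_k=\gamma^2\sum_{j=0}^{d-1}\rho^{2j}\|z_{k+1-j}\|^2,\qquad \Phi_k=V_k+\frac{S_{k+1-d}+(1-\rho^2)Z_k}{2\rho\gamma\Lambda}.$$

We have $Z_k-\rho^2Z_{k-1}=\gamma^2\|z_{k+1}\|^2-\ell^2\|z_{k+1-d}\|^2$. Together with (10) and lemma 1 this gives

$$\Phi_k\le\rho^2\Phi_{k-1},\qquad k\ge0 .$$

It remains to estimate the constant. With $\omega=\sigma^2+(1-\rho^2)\gamma/(\rho\Lambda)$ we have $\Phi_k\ge\frac\omega2\|z_{k+1}\|^2$. Since $w_{-1}=b_0+\sigma tp_0$,

$$V_{-1}=\psi(p_0)+\sigma\langle b_0,p_0\rangle+\sigma^2(1+t-\tfrac12t^2)\|p_0\|^2\le(\tfrac12+\sigma+\tfrac32\sigma^2)\|p_0\|^2 .$$

Also $S_{-d}+(1-\rho^2)Z_{-1}\le\gamma^2\|p_0\|^2$. As $\sigma\ge t$ and $1-\rho^2\ge t$, it follows that $\Phi_{-1}\le3\omega t^{-2}\|p_0\|^2$. Hence $\|z_k\|\le\Gamma\rho^k$ with $\Gamma=\sqrt6\,\|p_0\|/t$.

Let $m'_k$ be the first component of $m_k$. Induction in (8) gives $\|m'_k\|\le(1+\rho)\Gamma\rho^k$ for $k\ge-1$. By (8) we also have $p_k=(1-\tau)m'_{k-1}+\tau z_k$. Using (3) we conclude that

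$$\|p_k\|\le\Big(1+\frac{1-\tau}\rho\Big)\Gamma\rho^k\le2\Gamma\rho^k\le\frac5t\rho^k\|p_0\|.\qquad ∎$$

## 6. A lower bound for all coordinators

Our examples consist of two subsystems in cascade, with $C=U$. The first chooses $c$, and the second receives the output of the first as its input $u$. For some $\beta>0$ we take

$$G(c,u)=u-\beta c,\qquad A=(1+\beta^2)^{-1}I. \tag{11}$$

Then the two scalar products on $U$ coincide, $E_0=I$ and $g=\beta\bar c-\bar u$.

We shall arrange that the local constraints and the real system disclose the same new direction in each round. The constraints are obtained by adapting the simplex construction of [3].

Let $n\ge d$, let $v_0,\dots,v_n$ be orthonormal vectors with span $Y$, and let $s=\sqrt{1-\rho^2}$. Define

$$y_n=\rho^nv_n,\qquad y_j=s\rho^jv_j+y_{j+1}\quad(0\le j<n),\qquad y_{n+1}=\rho^2y_n,$$

$$b_j=\sigma(y_{j+1}-\rho y_j)\quad(0\le j\le n),\qquad K=\operatorname{conv}\{0,b_0,\dots,b_n\}+Y^\perp .$$

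Each $b_j$ is a combination of $v_j,\dots,v_n$ with a nonzero coefficient at $v_j$. The convex hull is therefore a simplex of full dimension in $Y$. Let $\Pi$ be the metric projection onto $K$.

LEMMA 2. Let $k<n$ and let $p$ be orthogonal to $v_k,\dots,v_n$. Then $\Pi(p-y_0)-b_0$ is determined by $p$ and $v_0,\dots,v_k$. It vanishes for $p=0$.

Proof. We have $\langle y_i,y_j\rangle=\rho^{2j}$ for $i\le j\le n+1$, $i\le n$. Hence $\langle y_i,b_j\rangle=-\sigma t\rho^{2j+1}$ for $i\le j$, and $\|b_j\|^2=2\sigma^2t\rho^{2j+2}$ for $j<n$. Since $t(1+\sigma t)=\sigma$ and $t(1-2\sigma\rho)=\sigma\rho^2$, we get

$$\langle y_0+b_i,b_j\rangle=\begin{cases}-\sigma^2\rho^{2j+1},&i<j\le n,\\-\sigma^2\rho^{2j+3},&i=j<n.\end{cases}$$

Thus for $i\le k$ and $b'\in\{0,b_{k+1},\dots,b_n\}$

$$\langle y_0+b_i,b_k\rangle\le-\sigma^2\rho^{2k+3}\le\langle y_0+b_i,b'\rangle. \tag{12}$$

Write $p=p'+p''$, where $p'=\sum_{i<k}\langle p,v_i\rangle v_i$ and $p''\in Y^\perp$. Let $b$ be the point of $\operatorname{conv}\{b_0,\dots,b_k\}$ nearest to $p'-y_0$. The vector $p'$ is orthogonal to $b_k$ and $b'$. By the choice of $b$ and by (12),

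$$\langle p'-y_0-b,b'-b\rangle=\langle p'-y_0-b,b_k-b\rangle-\langle y_0+b,b'-b_k\rangle\le0 .$$

So $b$ is the nearest point of the whole simplex, and $\Pi(p-y_0)=p''+b$.

The barycentric coordinates of $b$ depend only on the numbers $\langle p,v_i\rangle$, $i<k$. Each $b_i-b_0$ with $i\le k$ is a fixed combination of $v_0,\dots,v_i$. This proves the first assertion, and $k=0$ gives the second. ∎

THEOREM 2. Let $N\ge0$, $U=C=R^{2(N+d)+2}$ and $p^o=0$, and let the model be (11) with $\beta^2=\mu/\Lambda$. For every coordinator there is a regular system with $\|p^o-\tilde p\|=1$ on which the prices announced in round $N$ satisfy

$$\|p_N-\tilde p\|\ge\rho^N .$$

The system has a quadratic cost, linear constraints and an affine mapping $u_*$.

Proof. Let $n=N+d$. We take

$$Q(c,u)=\frac{|c|^2+|u|^2}{2\Lambda}-(b_0+y_0,u),\qquad CU=C\times\Lambda(b_0-K).$$

Then

$$\bar c(p)=\Lambda\beta p,\qquad \bar u(p)=\Lambda(b_0-\Pi(p-y_0)),\qquad g(p)=\mu p-\bar u(p).$$

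By lemma 2, $g(0)=0$, so $p^o=0$ balances the model.

Define a linear operator $T$, equal to zero on $Y^\perp$, by

$$Tv_j=v_{j+1}\quad(j\le n-2),\qquad Tv_{n-1}=sv_n,\qquad Tv_n=\rho v_n .$$

Then $\|T\|\le1$ and $\rho Ty_j=y_{j+1}$ for $j<n$. Let the real system be $u_*(c)=\beta c+e(c/(\Lambda\beta))$, where

$$e(p)=-\ell T^dp-\gamma(y_0-y_d)-\Lambda\sigma sv_0. \tag{13}$$

We have $\Pi(0)=0$, $b_0=\sigma(ty_0-sv_0)$ and $\ell T^dy_0=\gamma y_d$. By (3),

$$g(y_0)=\gamma y_0+\Lambda\sigma sv_0=-e(y_0).$$

Hence $\tilde p=y_0$, which is a unit vector.

We check regularity. The active facets of a simplex have independent normals and $\Pi$ is piecewise affine, so R1 holds. Condition R2 holds with $\vartheta=M_w=1/\Lambda$ and $m_A=M_A=\Lambda/L$. The constraints involve only $u$, and $G_0^*p=(-\beta p,p)$. So R3 holds with $\delta^2=\beta^2/(1+\beta^2)=\mu/L$. Finally R4 holds with $\tilde L=\ell$.

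The vectors $v_k$ are chosen by the resisting oracle method [9]. When $p_k$ is announced, $k\le N$, we pick a unit vector $v_k$ orthogonal to $p_0,\dots,p_k$ and $v_0,\dots,v_{k-1}$. At the end we complete the orthonormal system by $v_{N+1},\dots,v_n$, orthogonal to all the prices. The dimension suffices for this, and every $p_j$ is orthogonal to $v_j,\dots,v_n$.

By lemma 2, $\bar x(p_k)$ is determined by $p_k$ and $v_0,\dots,v_k$. By (13), $e(p_j)$ is determined by $p_j$ and $v_0,\dots,v_{j+d-1}$. All data due before round $k+1$ can thus be supplied from the vectors already chosen, and they agree with the final system.

Since $p_N$ is orthogonal to $y_N$,

$$\|p_N-\tilde p\|\ge\frac{\langle y_0-p_N,y_N\rangle}{\|y_N\|}=\rho^N.\qquad ∎$$

By theorems 1 and 2, the least relative error that can be guaranteed in round $N$, in all dimensions, lies between $\rho^N$ and $5t^{-1}\rho^{N-d+1}$. Its $N$-th root tends to $\rho$. This holds both for regular systems and for all systems satisfying B1 and B2.

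## 7. Coordination based on the interactions alone

Iteration (2) needs only $\bar u(p)$ and $u_*(\bar c(p))$. These determine the sum $g+e$, but in general not its two terms. We call a coordinator *restricted* if it receives only these two vectors.

The lower bound below rests on the classical connection between iterative methods and conformal mapping [5], [1]. The upper bound uses Nesterov's method [10]. Acceleration under a sufficiently small Lipschitz bias was studied in [4]; here we need the whole range $\ell<\mu$.

THEOREM 3. Let $d=1$. Then

1° If $U=C$ is infinite-dimensional and $p^o=0$, then for every $N$ and every restricted coordinator there is a regular system with $\tilde p\ne p^o$ and

$$\|p_N-\tilde p\|\ge\exp\Big(-\frac{2N(\mu-\ell)}{\sqrt{\mu(L-\mu)}}\Big)\|p^o-\tilde p\| .$$

2° There is a restricted coordinator which, under B1 and B2, guarantees for all $N$

$$\|p_N-\tilde p\|\le2\sqrt{L/\mu}\,\exp\Big(-\frac{N(\mu-\ell)}{4\sqrt{\mu L}}\Big)\|p^o-\tilde p\| .$$

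Proof. 1° Let $a=\max\{1,(\Lambda+3\ell)/(4\ell)\}$, and let $R\ge1$ satisfy $R+2+1/R=4a$. Then $\ell(R-1)<\Lambda$. The Pick function $P$ is defined by

$$\frac{P(\zeta)}{(1-P(\zeta))^2}=\frac{\zeta}{a(1-\zeta)^2},\qquad P(0)=0 .$$

It maps the unit disc conformally onto the disc slit along $(-1,-1/R]$. It has real coefficients and is continuous up to the boundary.

Let $\Psi=\mu-\ell/P$. This function has a simple pole at $0$ and a zero at the point $r\in(0,1)$ where $P(r)=\ell/\mu$. We have

$$\ln\frac1r\le\frac{1-r}{\sqrt r}=\frac{\mu-\ell}{\sqrt{a\mu\ell}}\le\frac{2(\mu-\ell)}{\sqrt{\mu\Lambda}}. \tag{14}$$

On the unit circle either $|P|=1$ or $-1\le P\le-1/R$. In both cases

$$\Psi=\Psi_1+\Psi_2,\qquad \Psi_1=\mu+\ell(1/|P|-1),\qquad \Psi_2=-\ell|P|/P .$$

Take an orthonormal sequence $v_0,v_1,\dots$. For $m=1,2$ let $T_m$ be the Toeplitz operator for which $\langle v_i,T_mv_j\rangle$ is the $(j-i)$-th Fourier coefficient of $\Psi_m$. These coefficients are real. On the orthogonal complement of the sequence put $T_1=\mu I$ and $T_2=0$. The operator $T_1$ is self-adjoint, and the bounds on the symbols give

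$$0\le T_1-\mu I\le\ell(R-1)I,\qquad \|T_2\|\le\ell .$$

Let $T=T_1+T_2$ and $\tilde p=\sum_jr^jv_j$. The Fourier coefficients of $\Psi$ with indices below $-1$ vanish. Hence $Tv_j$ is a fixed combination of $v_0,\dots,v_{j+1}$. For the same reason $\langle v_i,T\tilde p\rangle=r^i\Psi(r)=0$ for $i\ge1$, so $T\tilde p$ is a fixed multiple of $v_0$.

Choose $\beta$ in (11) so large that $(1+\beta^{-2})\ell(R-1)\le\Lambda$. Put $H=\mu I+(1+\beta^{-2})(T_1-\mu I)$, so that $\mu I\le H\le LI$. We impose no constraints and take

$$Q(c,u)=\tfrac12(1+\beta^2)\big[(c,H^{-1}c)+|u|^2/\mu\big].$$

Then

$$\bar c(p)=\frac{\beta Hp}{1+\beta^2},\qquad \bar u(p)=-\frac{\mu p}{1+\beta^2},\qquad g(p)=T_1p .$$

The mapping $\bar c$ is invertible, so we may define $u_*$ by $u_*(\bar c(p))=\bar u(p)+T(p-\tilde p)$. This gives $e(p)=T_2p-T\tilde p$. The system is regular with $\delta=1$, $\vartheta=(1+\beta^2)/L$, $M_w=(1+\beta^2)/\mu$ and $\tilde L=\ell$.

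If $p_k$ is orthogonal to $v_k,v_{k+1},\dots$, both observed vectors are determined by $p_k$ and $v_0,\dots,v_k$. Choosing the sequence as in theorem 2, we make $p_N$ orthogonal to $v_N,v_{N+1},\dots$. Hence $\|p_N-\tilde p\|\ge r^N\|\tilde p\|$, and (14) gives 1°.

2° Put $\eta=\sqrt{\mu/L}$, $\alpha=\eta/(1+\eta)$ and $y_0=z_0=p^o$. Iterate

$$p_k=\frac{y_k+\eta z_k}{1+\eta},\qquad z_{k+1}=\frac{z_k+\eta\,(p_k-(g_k+e_k)/\mu)}{1+\eta},\qquad y_{k+1}=\frac{y_k+\eta z_{k+1}}{1+\eta}.$$

As before we may assume $\tilde p=0$, $g(0)=e(0)=0$ and $\varphi(0)=0$. We omit the index $k$, mark $k+1$ by a prime, and put $\Delta=z'-z$, so that $y'-p=\alpha\Delta$. By B1,

$$\begin{aligned}(1+\eta)\varphi(y')&\le(1+\eta)\varphi(p)+\langle g,y-p\rangle+\eta\langle g,z'-p\rangle+\tfrac\mu2\|\Delta\|^2\\&\le\varphi(y)+\eta\langle g,z'\rangle-\tfrac{\eta\mu}2\|p\|^2+\tfrac\mu2\|\Delta\|^2 .\end{aligned}$$

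Substitute $\eta g=-\mu\Delta+\eta\mu(p-z')-\eta e$ and use $\|e\|\le\ell\|p\|$. This yields

$$(1+\eta)\big(\varphi(y')+\tfrac\mu2\|z'\|^2\big)\le\varphi(y)+\tfrac\mu2\|z\|^2-\tfrac{\eta\mu}2\|p-z'\|^2+\tfrac{\eta\ell}2(\|p\|^2+\|z'\|^2). \tag{15}$$

Next,

$$\|p\|^2\le\|y'\|^2+\alpha(\|z\|^2-\|z'\|^2)+\|p-z'\|^2,$$

because the two sides differ by $\|p-z'+\alpha\Delta\|^2+\alpha\|\Delta\|^2$. We insert this in (15) and use $\|y'\|^2\le2\varphi(y')/\mu$. With $J=\varphi(y)+\frac12(\mu+\alpha\eta\ell)\|z\|^2$ and $\nu=(\mu-\ell)/\sqrt{\mu L}$ we obtain

$$J'+\nu\big(\varphi(y')+\tfrac\mu2\|z'\|^2\big)\le J .$$

Since $\alpha\eta\ell\le\mu/2$ and $\nu<1$, it follows that $J'\le J/(1+2\nu/3)\le J\exp(-\nu/2)$. Finally $J_0\le\frac54L\|p_0\|^2$ and $\|p_k\|^2\le2J_k/\mu$, which gives 2°. ∎

## 8. Some numerical values

Let $d=1$. The ratio guaranteed in [11] is at best

$$\min_{\varepsilon>0}\big[(1-2\varepsilon\mu+\varepsilon^2L^2)^{1/2}+\varepsilon\ell\big]=\cos\big(\arcsin(\mu/L)-\arcsin(\ell/L)\big).$$

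Under B1 and B2, no analysis of (2) can give a ratio below $(L-\mu+2\ell)/(L+\mu)$. This follows from the two cases $g+e=(\mu-\ell)(p-\tilde p)$ and $g+e=(L+\ell)(p-\tilde p)$. Table 1 evaluates these formulae and those of theorems 1–3.

Table 1. Asymptotic number of rounds per decimal digit, rounded

| $L/\mu$ | $\ell/\mu$ | Guarantee of [11] | Iteration (2), lower bound | Restricted coordinator, lower bound | Best coordinator |
|---|---|---|---|---|---|
| 100 | 0.9 | 4.6·10⁶ | 1.2·10³ | 1.1·10² | 83 |
| 100 | 0.99 | 4.6·10⁸ | 1.2·10⁴ | 1.1·10³ | 3.7·10² |
| 1000 | 0.999 | 4.6·10¹² | 1.2·10⁶ | 3.6·10⁴ | 3.7·10³ |

If $L/\mu=\lambda$ and $\ell/\mu=1-1/\lambda$, the last four columns grow as $\lambda^4$, $\lambda^2$, $\lambda^{3/2}$ and $\lambda$.

## 9. Final conclusions

For affine models satisfying B1 and B2, equation (1) gives exactly how far the rate of [11] can be improved by a deterministic coordinator. The limit is attained with constant parameters and one experiment per round. Observing only the interactions can increase the number of rounds by an unbounded factor. For such coordinators we have found the order of this number when $L\ge2\mu$, but not the exact ratio.

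The lower bounds also hold for wider classes that admit nonlinear models, whereas the upper bounds have been proved only in the affine case. The lower bounds use a dimension at least proportional to the number of rounds. They also require that the local problems be unknown to the coordinator. A coordinator which knew them could, for $d=1$, solve $g(p_{k+1})=-e(p_k)$ in every round and obtain the ratio $\ell/\mu$.
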